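# A direct proof of the Dubin convergence theorem for the Newton method under relaxed continuity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Dubin's theorem on the semilocal convergence of the Newton method, in which the derivative $F'(x)$ is controlled only by a continuity measure $\omega_0$ centered at the initial point $x_0$. The proof uses the fact that any two values of $F'$ on the ball $\bar B(x_0,t)$ differ, after normalization, by at most $2\omega_0(t)$. This allows the Newton sequence to be compared with the scalar sequence $\upsilon_{k+1}=\psi(\upsilon_k)$ in one induction consisting of two estimates. The Argyros bound, the Rheinboldt majorization principle and the auxiliary second-order recurrence of the original proof are not needed. All the conclusions are retained under the original hypotheses. The same two estimates show that the solution is unique in the closed ball of the theorem.

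**Keywords:** Newton method, Banach space, centered continuity measure, majorizing sequence, semilocal convergence.

## 1 Introduction

Let $X$ and $Y$ be Banach spaces, let $D_F\subseteq X$ be open, and let $F:D_F\to Y$ be continuously Fréchet differentiable. The Newton method for the equation $F(x)=0$ is the iteration

$$x_{k+1}=x_k-(F'(x_k))^{-1}F(x_k),\qquad k\ge 0. \tag{1-1}$$

The Newton–Kantorovich theorem [1], [2] guarantees its convergence when $F'$ is Lipschitz continuous and the first step is small enough. Simplified proofs of that theorem were given by Ortega [3] and by Ferreira and Svaiter [4].

A weaker assumption compares $F'(x)$ only with $F'(x_0)$. Such centered conditions were studied by Gutiérrez and Hernández [5] and by Argyros [6], [7]. Dubin [8] improved the result of [7], reducing its convergence conditions to the solvability of one scalar fixed point equation. His proof, the only earlier one known to us, is indirect. It takes a three-variable bound from [6], converts it into a second-order recurrence by the technique of [2], and then majorizes that recurrence by a first-order one.

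We show that this intermediate construction can be bypassed by estimating the oscillation of $F'$ over balls centered at $x_0$. The only tools needed are the fundamental theorem of calculus and the Neumann series. Section 2 contains the theorem and its complete proof, and Section 3 treats the Lipschitz case. Section 4 specifies what has been removed from the earlier argument and what is inherited.

## 2 The convergence theorem

### 2.1 The scalar recurrence relation

Write $\bar B(x_0,t)$ for the closed ball with center $x_0$ and radius $t$. The centered continuity condition is

$$\|(F'(x_0))^{-1}(F'(x)-F'(x_0))\|\le\omega_0(t),\qquad x\in\bar B(x_0,t),\quad 0\le t\le R. \tag{2-1}$$

Following [8], we associate with it the functions

$$W(\upsilon)=2\int_0^\upsilon\omega_0(t)\,dt,\qquad \psi(\upsilon)=\eta+\frac{W(\upsilon)}{1-\omega_0(\upsilon)}, \tag{2-2}$$

where $\psi$ is defined at the points of $[0,R]$ with $\omega_0(\upsilon)\ne1$, and the sequence

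$$\upsilon_0=0,\qquad \upsilon_{k+1}=\psi(\upsilon_k),\quad k\ge0. \tag{2-3}$$

In particular, $\upsilon_1=\eta$.

### 2.2 Statement of the theorem

**The conditions $\Upsilon$.**

1. The operator $F:D_F\to Y$ is continuously differentiable, $\bar B(x_0,R)\subset D_F$ for some $R>0$, and $F'(x_0)$ has a bounded inverse.
2. The constant $\eta>0$ satisfies $\|(F'(x_0))^{-1}F(x_0)\|\le\eta$.
3. The bound (2-1) holds with a continuous non-decreasing function $\omega_0\ge0$ such that $\omega_0(0)=0$.
4. The equation $\upsilon=\psi(\upsilon)$ has a minimal solution $\upsilon_*$, and $\eta<\upsilon_*\le R$.

**Theorem** (Dubin [8]). *Assume $\Upsilon$. Then $\{\upsilon_k\}$ is non-decreasing with limit $\upsilon_*$. All the iterates (1-1) exist and lie in $\bar B(x_0,\upsilon_*)$, and they converge to a zero $x_*$ of $F$. For every $k\ge0$,*

$$\|x_{k+1}-x_k\|\le\upsilon_{k+1}-\upsilon_k, \tag{2-4}$$

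$$\|x_*-x_k\|\le\upsilon_*-\upsilon_k. \tag{2-5}$$

### 2.3 Proof of the theorem

Replacing $F$ by $(F'(x_0))^{-1}F$ changes neither the zeros, nor the iterates, nor the hypotheses. So we may assume that $F'(x_0)=I$.

*The scalar sequence.* Since $\psi(\upsilon_*)>\eta$ and $W\ge0$, we have $\omega_0(\upsilon_*)<1$. Hence $\psi$ is continuous and non-decreasing on $[0,\upsilon_*]$, and it maps this interval into itself. As $\upsilon_0<\upsilon_1$, the sequence $\{\upsilon_k\}$ is non-decreasing. Its limit is a fixed point of $\psi$ in $[0,\upsilon_*]$, and so equals $\upsilon_*$ by minimality.

*The induction.* We show that $x_{k+1}$ exists and satisfies (2-4). For $k=0$ this is the condition on $\eta$. Let $k\ge1$, assume the claim for all smaller indices, and put

$$r=\upsilon_{k-1},\qquad s=\upsilon_k,\qquad h=x_k-x_{k-1}.$$

Then $\|h\|\le s-r$ and, by summation, $\|x_{k-1}-x_0\|\le r$. Thus, for $0\le\theta\le1$, *both* points $x_{k-1}$ and $x_{k-1}+\theta h$ lie in $\bar B(x_0,t)$, where $t=r+\theta(s-r)$. By (2-1), the derivatives at these points are within $\omega_0(t)$ of $I$, hence within $2\omega_0(t)$ of each other. Since $F(x_{k-1})+F'(x_{k-1})h=0$, we obtain

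$$\begin{aligned}\|F(x_k)\|&=\Big\|\int_0^1\big(F'(x_{k-1}+\theta h)-F'(x_{k-1})\big)h\,d\theta\Big\|\\&\le\int_0^1 2\omega_0\big(r+\theta(s-r)\big)(s-r)\,d\theta=W(s)-W(r).\end{aligned} \tag{2-6}$$

Moreover, $\|F'(x_k)-I\|\le\omega_0(s)<1$. By the Neumann series, $F'(x_k)$ has an inverse of norm at most $1/(1-\omega_0(s))$. Therefore $x_{k+1}$ exists and, because $\omega_0(r)\le\omega_0(s)$,

$$\|x_{k+1}-x_k\|\le\frac{W(s)-W(r)}{1-\omega_0(s)}\le\frac{W(s)}{1-\omega_0(s)}-\frac{W(r)}{1-\omega_0(r)}=\psi(s)-\psi(r). \tag{2-7}$$

The right-hand side is $\upsilon_{k+1}-\upsilon_k$, which completes the induction.

*The limit.* Summing (2-4) gives $\|x_m-x_k\|\le\upsilon_m-\upsilon_k$ for $m\ge k$. So $\{x_k\}$ is a Cauchy sequence in $\bar B(x_0,\upsilon_*)$, and its limit $x_*$ satisfies (2-5). By (2-6), $\|F(x_k)\|\le W(\upsilon_k)-W(\upsilon_{k-1})\to0$, whence $F(x_*)=0$. ∎

**Remark (uniqueness).** Uniqueness of $x_*$ in the open ball of radius $\upsilon_*$ is stated in [8] without proof. The two estimates above give it in the closed ball. Let $y\in\bar B(x_0,\upsilon_*)$ be a zero of $F$, and suppose that $\|y-x_k\|\le\upsilon_*-\upsilon_k$, as is the case for $k=0$. With $h=y-x_k$,

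$$F'(x_k)(x_{k+1}-y)=F(y)-F(x_k)-F'(x_k)h=\int_0^1\big(F'(x_k+\theta h)-F'(x_k)\big)h\,d\theta .$$

Estimating as in (2-6) and (2-7), now with $r=\upsilon_k$ and $s=\upsilon_*$, we get

$$\|y-x_{k+1}\|\le\psi(\upsilon_*)-\psi(\upsilon_k)=\upsilon_*-\upsilon_{k+1}.$$

By induction this holds for all $k$, so $y=\lim x_k=x_*$.

## 3 Application to the center-Lipschitz case

Take $\omega_0(t)=l_0t$ with $l_0>0$, and put $\lambda=l_0\eta$. Then $\psi(\upsilon)=\eta+l_0\upsilon^2/(1-l_0\upsilon)$, and the fixed point equation becomes $2l_0\upsilon^2-(1+\lambda)\upsilon+\eta=0$. If $\lambda\le3-2\sqrt2$, its smaller root is

$$\upsilon_*=\frac{1+\lambda-\sqrt{1-6\lambda+\lambda^2}}{4l_0}. \tag{3-1}$$

Here $0<l_0\upsilon_*<1$, so $\upsilon_*=\psi(\upsilon_*)>\eta$. The theorem and the remark therefore apply whenever $\upsilon_*\le R$. This recovers the condition $l_0\eta\le3-2\sqrt2$ of [8], including the case of equality.

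## 4 Comparison with the earlier proofs

The proof in [8] is organized around the function

$$\Omega(t,s,r)=\frac{1}{1-\omega_0(s)}\Big(\int_r^{r+t}\omega_0(l)\,dl+\omega_0(r)\,t\Big)$$

and an auxiliary sequence defined by $u_0=0$, $u_1=\eta$ and $u_{k+1}-u_k=\Omega(u_k-u_{k-1},u_k,u_{k-1})$. It reaches (2-4) through the chain

$$\|x_{k+1}-x_k\|\le u_{k+1}-u_k\le\Omega(\upsilon_k-\upsilon_{k-1},\upsilon_k,\upsilon_{k-1})\le\upsilon_{k+1}-\upsilon_k. \tag{4-1}$$

The first link rests on two quoted results. One is the Argyros estimate of a Newton step by $\Omega$ [6]. The other is the Rheinboldt majorization principle [2], which is itself proved by induction. The second link requires the monotonicity of $\Omega$ in its three variables and another induction comparing $\{u_k\}$ with $\{\upsilon_k\}$. The third link comes from a further three-variable majorant $\bar\Omega$.

Section 2.3 uses neither $\Omega$, nor $\bar\Omega$, nor $\{u_k\}$, and it has no comparison of scalar sequences. The reason is that $\Omega$ treats the two derivatives in the Taylor remainder separately, each on its own ball. This produces the term $\omega_0(r)t$, which does not telescope and has to be eliminated afterwards. Bounding both derivatives on the same ball gives the increment $W(s)-W(r)$ at once. As a result, (2-6) and (2-7) replace the whole chain (4-1) together with the proofs of the results quoted for it.

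The present argument is still a majorization argument, and its basic ingredients are inherited. The function $\psi$ and the second inequality in (2-7) are due to Dubin [8]. The monotone iteration of $\psi$ and the comparison of a segment in $X$ with a real interval go back to Kantorovich [1]. Estimating a Newton step by the norm of the inverse times the Taylor remainder is classical, see [3]. The normalization $F'(x_0)=I$ and the pattern of the uniqueness argument can be found in [4], although the invariant sets used there are not needed here. Our contribution is the direct route from (2-1) to (2-4).
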